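# QUADRATIC AND EXPONENTIAL STEEPEST ASCENT PATHS ON THE INTERSECTION OF A HYPERPLANE AND $R^n_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We count the segments of the Euclidean steepest ascent path on the intersection of a hyperplane and $R^n_+$. For a linear objective, the worst case is $\Theta(n^2)$. It becomes exponential in $n$ if we allow upper bounds on the variables, or a second hyperplane, or an objective which is the minimum of two affine functions. The exponential examples use a prescribed starting point and rational coefficients of $O(n^2)$ bits.*

Keywords: Projection of a vector, steepest ascent, subgradient methods, worst-case complexity.

**Résumé.** – *Nous comptons les segments du chemin de plus forte pente euclidienne sur l'intersection d'un hyperplan et de l'orthant positif. Pour un objectif linéaire, le pire cas est en $\Theta(n^2)$. Il devient exponentiel si l'on admet des bornes supérieures, un second hyperplan, ou un objectif égal au minimum de deux fonctions affines. Ces exemples utilisent un point de départ imposé et des coefficients rationnels de $O(n^2)$ bits.*

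Mots clés : Projection d'un vecteur, plus forte pente, méthodes de sous-gradient, complexité dans le pire des cas.

## 1. INTRODUCTION

Given a nonempty set $X=\{x\in R^n \mid a^Tx=b,\ x\ge 0\}$ and a concave piecewise linear function $f$, we ask how many projections the steepest ascent method performs when it maximizes $f$ on $X$.

Maculan, Minoux and Plateau [7] project a vector on $X$ in $O(n)$ time, whatever the signs of the $a_j$, and propose their algorithm as a subroutine for subgradient methods on Lagrangean duals. Projection remains linear in time with upper bounds [3] or with a fixed number of equations [8]. We show that the *number* of projections behaves very differently:

| Feasible set | Objective | Segments in the worst case |
|---|---|---|
| $X$, with $a\ge0$ | linear | at most $n+1$ |
| $X$ | linear | between $\lfloor n^2/4\rfloor$ and $n(n+1)/2+1$ |
| a hyperplane and a box | linear | $\Omega(2^{n/5})$ |
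| two hyperplanes and $R^n_+$ | linear | $\Omega(2^{n/6})$ |
| $X$, even with $a>0$ | two affine pieces | $\Omega(2^{n/6})$ |

Finite steepest ascent methods were studied in [1] for piecewise linear concave functions, and in [4] for linear programs under the name of gravitational method. An exponential lower bound for general linear programs was proved in [9]. Linear bounds for a related curve, the projection of a half-line, were obtained in [5] for the simplex and the cube.

We know of no earlier superpolynomial example with a bounded number of affine pieces and a bounded number of constraints other than bounds on the variables. Our construction uses recursive doubling, an idea which goes back to Klee and Minty [6]. It cannot rely on a long path along edges, because two hyperplanes and $R^n_+$ define only $O(n^2)$ vertices.

Section 2 defines the path and treats linear objectives on $X$. Section 3 gives the exponential examples, and section 4 discusses their scope.

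## 2. DEFINITIONS AND RESULTS

### 2.1. Problem Formulation

Let $Y$ be a nonempty polyhedron and $f$ the minimum of finitely many affine functions. We write $P_Y$ for the Euclidean projection on $Y$, and $T(x)$, $N(x)$ for the tangent and normal cones at $x\in Y$. The steepest ascent direction $v(x)$ is the maximizer of $f'(x;v)-\frac12\|v\|^2$ over $v\in T(x)$.

The *ascent path* from $x^0\in Y$ is the Lipschitz curve $x(t)$ in $Y$ such that $x(0)=x^0$ and, for almost all $t\ge0$,

$$f(z)-f(x(t))\le x'(t)^T(z-x(t))\qquad\text{for all } z\in Y. \tag{1}$$

This curve exists, is unique, and has right derivative $v(x(t))$ at every $t$ ([2], theorem 3.1). All derivatives below are right derivatives. A *segment* is a maximal time interval on which $x'$ is constant and nonzero. In all the cases considered here, a segment is one iteration of steepest ascent with exact line search.

### 2.2. Properties of the Path

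The next two properties are classical.

PROPERTY 1: *Let $f(x)=d^Tx$. Then $v=v(x)$ is the projection of $d$ on $T(x)$, so $\|v\|\le\|d\|$. If $h\ge0$ and $x+hv\in Y$, then $P_Y(x+hd)=x+hv$. The path follows $v$ as far as feasibility allows, and it has finitely many segments.*

*Proof:* The projection $v$ is characterized by

$$v\in T(x),\qquad d-v\in N(x),\qquad v^T(d-v)=0. \tag{2}$$

Hence $d-v\in N(x+hv)$ whenever $x+hv\in Y$. This gives the formula for $P_Y$, and it gives (1) along the move. At the last feasible point $\tilde x$ we have $v\notin T(\tilde x)$, while $v(\tilde x)$ is the unique shortest vector of the set $d-N(\tilde x)$, which contains $v$. Thus $\|v(\tilde x)\|<\|v\|$, and no tangent cone is repeated at the ends of the moves. □

PROPERTY 2: *Let $\hat x$ be a Lipschitz curve in $Y$ with $\hat x(0)=x^0$, which satisfies (1) with a constant $\delta\ge0$ added to the right-hand side. Then $\|\hat x(t)-x(t)\|^2\le2\delta t$.*

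*Proof:* Take $z=\hat x(t)$ in the inequality for $x$, and $z=x(t)$ in the inequality for $\hat x$. Their sum is $(\hat x'-x')^T(\hat x-x)\le\delta$. □

We will use sets defined by $a^Tx=b$, bounds on the variables, and possibly one inequality $g^Tx\le1$. For $f(x)=d^Tx$, the Karush-Kuhn-Tucker conditions give multipliers $\alpha\in R$ and $\beta\ge0$ such that $v_j$ equals the *free velocity*

$$d_j-\alpha a_j-\beta g_j, \tag{3}$$

except that $v_j=0$ when $x_j$ is at a bound and (3) points outwards. Moreover, $\beta>0$ only if $g^Tx=1$ and $g^Tv=0$. When the inequality is absent, $\beta=0$.

### 2.3. A $\Theta(n^2)$ Bound

The upper bound holds for arbitrary step sizes $h_k>0$. Consider a finite or infinite sequence $x^{k+1}=P_X(x^k+h_kd)$ with $x^0\in X$. As in [7],

$$x_j^{k+1}=\max\{0,\ x_j^k+h_k(d_j-\alpha_ka_j)\}, \tag{4}$$

where $\alpha_k$ is any number for which $a^Tx^{k+1}=b$. These numbers form a closed interval. For $k\ge1$ we choose the one closest to $\alpha_{k-1}$.

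We say that $j$ is *dropped at step $k$* if $x_j^k>0=x_j^{k+1}$. For $a_j>0$, let $\rho_j=d_j/a_j$.

PROPERTY 3: (i) *Let $a_i,a_j>0$ and $\rho_j\le\rho_i$. If $x_j^s=0$ and $x_i^k=0$ with $s\le k$, then $x_j^k=0$.*

(ii) *If $\alpha_{k+1}>\alpha_k$, there is an index $j$ with $a_j>0$, $\rho_j<\alpha_k$, $x_j^k>0$ and $x_j^{k+2}=0$.*

*Proof:* (i) The inequality $x_j/a_j\le x_i/a_i$ holds for $x^s$, and (4) preserves it.

(ii) Put $e_j=d_j-\alpha_ka_j$ and $z_j=\max\{0,x_j^{k+1}+h_{k+1}e_j\}$. Thus $z$ is the point that step $k+1$ would produce with the old multiplier. The value of $a^Tz$ is a nonincreasing function of the multiplier used, so our choice of $\alpha_{k+1}$ implies $a^Tz>b$. The vectors

$$w=(x^{k+1}-x^k)/h_k,\qquad \tilde w=(z-x^{k+1})/h_{k+1}$$

therefore satisfy $a^T(\tilde w-w)>0$.

We have $\tilde w_j=w_j$ if $e_j\ge0$, or $x_j^k=0$, or $z_j>0$. In the remaining case $\tilde w_j\ge w_j$, since either $x_j^{k+1}=0$ and $w_j<0=\tilde w_j$, or $w_j=e_j\le\tilde w_j$. Hence some $j$ has $a_j>0$, $e_j<0$, $x_j^k>0$ and $z_j=0$. Since $\alpha_{k+1}>\alpha_k$, we get $x_j^{k+2}\le z_j=0$. □

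THEOREM 1: *Among the indices dropped at least once, let $n_+$, $n_-$ and $n_0$ count those with $a_j>0$, $a_j<0$ and $a_j=0$. For any step sizes, the total number of drops is at most*

$$\frac{n_+(n_++1)}2+\frac{n_-(n_-+1)}2+n_0. \tag{5}$$

*The ascent path of a linear function on $X$ has at most $n(n+1)/2+1$ segments, and at most $n+1$ if $a\ge0$.*

*Proof:* Let $a_i>0$, and let $k_1<k_2$ be two consecutive steps at which $i$ is dropped. The multiplier exceeds $\rho_i$ at both steps. It is below $\rho_i$ at some step in between, because $x_i$ becomes positive again. Let $k$ be the last step of $[k_1,k_2]$ at which the multiplier is smallest. Then $k_1<k<k_2$, $\alpha_k<\rho_i$ and $\alpha_{k+1}>\alpha_k$.

Take $j$ from property 3(ii). All the multipliers of $[k_1,k_2]$ exceed $\rho_j$, so $x_j$ does not increase during these steps. Hence $x_j^s>0$ for $k_1+1\le s\le k$. Since $x_i^{k_1+1}=0$ and $\rho_j<\rho_i$, property 3(i) shows that $x_j$ was not zero earlier either. The *first* drop of $j$ therefore occurs at step $k$ or $k+1$, which lies in $]k_1,k_2]$.

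Different pairs of consecutive drops of $i$ thus give different indices $j$. So the number of drops of $i$ is at most one plus the number of dropped indices $j$ with $a_j>0$ and $\rho_j<\rho_i$. Summing over $i$ gives the first term of (5). Replacing $(a,b)$ by $(-a,-b)$ gives the second. A variable with $a_j=0$ is monotone, which gives the third.

If $a\ge0$, property 3(ii) applied to $(-a,-b)$ shows that $\alpha_k$ never decreases, so no index is dropped twice.

Finally, by property 1 the breakpoints of the ascent path form a sequence of the type (4), and every bounded segment ends with a drop. □

THEOREM 2: *For each $n\ge2$ there are $a\in\{-1,1\}^n$ and integer data $b$, $d$, $x^0$ for which the ascent path of $d^Tx$ on $X$ has at least $\lfloor n^2/4\rfloor$ segments.*

*Proof:* Let $M=n+3$. For $j<n$ put $a_j=(-1)^j$ and $d_j=-M^j$. Put $a_n=1$ and choose $d_n$ so that $a^Td=0$. Let $D=\lceil\|d\|\rceil$, $H=(D+1)^2$, $x_j^0=H^j$ and $b=a^Tx^0$. While all variables are positive, $v=d$.

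Suppose now that the largest index of a zero variable is $i<n$. Let $S=\{j\mid x_j>0\text{ or }v_j>0\}$. From (3) and $a^Tv=a^Td=0$ we get

$$|S|\,\alpha=\sum_{j\notin S}(-1)^jM^j .$$

If $i\in S$, then $|\alpha|\le2M^{i-1}$ and $v_i<0$, which is impossible. So $i\notin S$, and $M^{i-1}<(-1)^i\alpha\le2M^i$. The free velocity of $j<n$ is $-M^j-(-1)^{j-i}|\alpha|$. It is positive if $j<i$ and $i-j$ is odd, and it is at most $-1$ in all other cases.

Let $t_j$ be the first time at which $x_j=0$, for $j<n$, and put $t_n=H^n/D$. No variable $x_j$ vanishes before time $H^j/D$. For $j<n$, the variable $x_j$ decreases at speed at least 1 as long as $x_j,\dots,x_n$ are positive. Hence $H^j/D\le t_j\le H^j$.

Call $[t_i,t_{i+1}[$ period $i$. Its length exceeds $DH^i$, and throughout it the largest index of a zero variable is $i$. For $j<i$ we have $x_j(t_i)\le Dt_i\le DH^i$. So $x_{i-2},x_{i-4},\dots$ vanish during period $i$ and stay at zero until its end.

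By the same argument, these variables were zero at time $t_{i-1}$. They all increased during period $i-1$. Of any two of them, the one with the smaller index increased faster, and it decreases more slowly in period $i$. They therefore vanish at distinct times after $t_i$.

Counting $t_i$, period $i$ contains $\lceil i/2\rceil$ ends of segments, and $\sum_{i<n}\lceil i/2\rceil=\lfloor n^2/4\rfloor$. □

*Remark:* Up to time $t_n$, this example attains (5) with equality.

## 3. THE EXPONENTIAL EXAMPLES

### 3.1. The Construction

The variables are grouped in levels $1,\dots,m$. As the variables of a level vanish one after another, the multiplier $\alpha$ follows, on the scale of that level, the pattern $+,-,0,+,-,0$. Each pair $+,-$ refills the level below. Each $0$ leaves that level the time to play the same pattern on a much smaller scale.

We use the following constants.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
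|---|---|---|---|---|---|---|
| $\sigma_i$ | $1$ | $-1$ | $1$ | $1$ | $-1$ | $1$ |
| $r_i$ | 1 | 2 | 1 | 1 | 2 | 1 |
| $\tau_i$ | 0 | 2 | 3 | 6 | 8 | 9 |
| $c_i$ | 4 | 34/5 | 8/5 | 11/5 | 46/5 | 14/5 |

They satisfy

$$\begin{aligned}10(c_i-r_i)-5(c_i+r_i)&=r_i\tau_i, && i=1,4,\\ 5(c_i-r_i)&=r_i\tau_i, && i=2,3,5.\end{aligned} \tag{6}$$

Let $K$ be a large integer, independent of $m$, and put

$$\eta=K^{-m},\qquad G=\eta^{-2},\qquad R_l=G^{2l},\qquad \theta_l=5^l.$$

In the estimates of section 3.2, the constants in $O(\cdot)$ depend on none of $m$, $l$ and $K$. Let $s_0=2$, and for $i\ge1$ let $s_i$ be a multiple of $\eta$ within $\eta$ of $\sqrt{c_i}$. Then $1\le s_i\le4$ and $s_i^2=c_i+O(\eta)$.

Level $l$ consists of variables $x_{l,0},\dots,x_{l,5}$, and there is one further variable $x_*$. We define the coefficients, and rescaled variables $y$, by

$$a_{l,i}=\sigma_is_i,\qquad d_{l,i}=-\frac{r_iR_l}{s_i},\qquad a_*=G,\qquad d_*=0,\qquad y_{l,i}=\frac{s_i\,x_{l,i}}{R_l\theta_l}.$$

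The $y_{l,i}$ are only a notation: the norm is always the Euclidean norm in $x$. We maximize $d^Tx$ on two subsets of $\{x\ge0\mid a^Tx=b\}$.

* In $Y_1$ the variables $x_{l,0}$ are deleted, and we read $y_{l,0}$ as $0$. We impose $y_{l,i}\le80$ for $i=1,4$ and $y_{l,i}\le20$ for $i=2,3,5$.
* In $Y_2$ we impose the single inequality

$$g^Tx:=\sum_{l=1}^m\Big(\frac{y_{l,0}}{\eta}+\eta\sum_{i=1}^5y_{l,i}\Big)\le1 .$$

In both sets $y_{l,0}\le\eta$ and $\sum_{l,i}|a_{l,i}|x_{l,i}\le W:=220\,mR_m\theta_m/\eta$.

The starting point $x^0$ has $y_{m,i}=r_i\tau_i$, all lower levels equal to zero, and $x_*=3W$. We put $b=a^Tx^0>0$. Every feasible point then has $W\le x_*\le5W$, so $x_*$ is never at a bound. In $Y_1$ we may add the redundant bound $x_*\le6W$.

The *force* of level $l$ at $x$ is

$$F_l=-\sum_{i\,:\,x_{l,i}>0}\sigma_ir_i .$$

Thus $|F_l|\le4$, and $F_lR_l$ is the sum of $a_jd_j$ over the positive variables of the level. We say that level $l$ is

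* *quiet* if $F_l=0$, $y_{l,0}=0$ and $y_{l,i}\le20$ for all $i$;
* *clear* if $y_{l,1}=y_{l,4}=0$ and $y_{l,i}\le20$ for $i=2,3,5$ (level 0 is clear by convention);
* *$\varepsilon$-loaded* if $|y_{l,i}-r_i\tau_i|\le\varepsilon$ for all $i$ and level $l-1$ is clear.

### 3.2. Properties of the Levels

The following properties hold both in $Y_1$ and in $Y_2$.

PROPERTY 4: *Suppose that $F_k=0$ for all $k>l$. Then:*

(i) $\alpha=(F_l+O(\eta))R_{l-1}$;

(ii) *for $k\ge l$, we have $y'_{k,i}=0$ if $y_{k,i}=0$, and $\theta_ky'_{k,i}=-r_i+O(\eta)$ otherwise.*

*Proof:* Let $e$ agree with $d$ on the levels $k\ge l$, vanish on the lower levels, and have $e_*=-F_lR_{l-1}G$. Let $w$ be obtained from $e$ by setting $w_j=0$ wherever $x_j=0$. Then

$$a^Tw=F_lR_l-F_lR_{l-1}G^2=0 .$$

Apart from changing $x_*$, the direction $w$ only lowers positive variables, so $w\in T(x)$. The vector $e-w$ is nonpositive and supported on zero variables. It therefore belongs to $N(x)$ and is orthogonal to $w$. By (2), $w$ is the projection of $e$ on $T(x)$.

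Since $T(x)$ is orthogonal to $a$, the direction $v$ is also the projection of $d-F_lR_{l-1}a$. This vector agrees with $e$ in the component $*$, and differs from it by $O(R_{l-1})$ in each other component. Projections are nonexpansive, so

$$\|v-w\|=O(\sqrt m\,R_{l-1}).$$

Now $v_*=-\alpha G$ by (3), and $\sqrt m/G\le\eta$. This proves (i), and also (ii) for positive variables. By (i) and $\beta\ge0$, the free velocities on the levels $k\ge l$ are negative, so zero variables do not move. □

For $l\ge2$, it follows that the free velocity of $x_{l-1,i}$, expressed as a value of $\theta_{l-1}y'_{l-1,i}$, is

$$-r_i-\sigma_ic_iF_l+O(\eta)-\frac{s_i\,\beta\,g_{l-1,i}}{R_{l-1}} . \tag{7}$$

The last term can only lower this value.

PROPERTY 5: *Let $l\ge2$. Suppose that, during a time interval $I$, all levels above $l$ are quiet, $y_{l,0}=0$, and all the $y$ of levels $l$ and $l-1$ are at most $100$. Then:*

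(i) *during $I$, the last term of (7) is $O(\eta)$ for $i=1,\dots,5$;*

(ii) *if moreover $F_l=-1$ during $I$ and $I$ has length at least $\theta_{l-1}$, then level $l-2$ is clear at the end of $I$.*

*Proof:* Write $R=R_{l-1}$.

In $Y_1$ we have $\beta=0$, which gives (i). For (ii) we may assume $l\ge3$. By property 4(i), the variables $x_{l-2,1}$ and $x_{l-2,4}$ have free velocity at most $-R/2$. They are at most $80R_{l-2}\theta_{l-2}$, so they vanish within time $160\,\theta_{l-2}/G^2$ and stay at zero. The upper bounds of $Y_1$ give the rest of (ii).

In $Y_2$, call *low* the variables of the levels $k\le l-2$, and put $\gamma=g_{l-1,0}=2/(\eta R\theta_{l-1})$. Then

$$g_{l-1,i}\le2\eta^2\gamma\quad(i\ge1),\qquad\qquad g_j\ge\gamma/\eta^2\quad(j\text{ low}).$$

By property 4(i), $|d_j-\alpha a_j|\le22R$ on all levels $k\le l-1$.

(i) Suppose that $\beta\gamma>44R$. Then $g^Tx=1$ and $g^Tv=0$. The variables of the levels $k\ge l-1$, other than $x_{l-1,0}$, contribute at most $500m\eta<1$ to $g^Tx$. So $x_{l-1,0}$ or some low variable is positive. All of these have free velocity below $-22R$, and the levels $k\ge l$ do not increase. Hence

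$$g^Tv\le-22R\gamma+5\cdot2\eta^2\gamma\cdot22R<0,$$

a contradiction. Thus $\beta\gamma\le44R$, and $\beta g_{l-1,i}=O(\eta^2R)$ for $i\ge1$.

(ii) Let $\psi$ be one minus the contribution of the levels $k\ge l-1$ to $g^Tx$. Then

$$0\le\sum_{j\text{ low}}g_jx_j\le\psi\le1 .$$

We claim that $\psi'\le-\gamma R/4$ whenever $\psi>0$.

If $\beta\gamma\le R$, then $v_{l-1,0}=-R/2+2R(1+O(\eta))-\beta\gamma\ge R/3$. By (i) and property 4(ii), the other variables of the levels $k\ge l-1$ contribute $O(\sum_{k\ge l-1}\eta/\theta_k)=O(\eta^2\gamma R)$ to $\psi'$. The claim follows in this case.

If $\beta\gamma>R$, then $g^Tx=1$ and $g^Tv=0$. So $\psi=\sum_{\rm low}g_jx_j$ and $\psi'=\sum_{\rm low}g_jv_j$. Each low variable has free velocity at most $22R-R/\eta^2\le-R$, and one of them is positive. Hence $\psi'\le-\gamma R$.

Therefore $\psi$ vanishes within time $4/(\gamma R)=2\eta\theta_{l-1}$ and remains zero during $I$. All the low variables are then zero. □

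PROPERTY 6: *There is an absolute constant $C\ge1$ such that the following holds for all sufficiently large $K$, with $\varepsilon_l=C^{m-l}\eta$. Suppose that level $l$ is $\varepsilon_l$-loaded at time $t$, and that all higher levels are quiet during $[t,t+12\theta_l]$. Then this interval contains $2^{l-1}$ disjoint subintervals, on each of which $y_{1,5}$ falls from at least $8$ to $0$.*

*Proof:* Take $t=0$ and $\varepsilon=\varepsilon_l\ge\eta$. The estimates below hold as soon as $\varepsilon$ and $m\eta$ are smaller than an absolute constant, and their constants do not involve $C$. Since $\varepsilon_l\le(C/K)^m$, we may choose $C$ first and $K$ afterwards.

By property 4(ii), $y_{l,i}$ decreases, vanishes at a time $t_i=(\tau_i+O(\varepsilon))\theta_l$, and stays at zero until time $12\theta_l$. In $Y_1$ we put $t_0=0$. This proves the case $l=1$, since $r_5\tau_5=9$.

For $l\ge2$ we use induction. The force of level $l$ takes the following values, where the lengths are in units of $\theta_{l-1}$ and are correct up to $O(\varepsilon)$.

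| interval | $[t_0,t_1[$ | $[t_1,t_2[$ | $[t_2,t_3[$ | $[t_3,t_4[$ | $[t_4,t_5[$ | $[t_5,12\theta_l]$ |
|---|---|---|---|---|---|---|
| $F_l$ | $1$ | $-1$ | $0$ | $1$ | $-1$ | $0$ |
| length | 10 | 5 | 15 | 10 | 5 | 15 |

Level $l$ is quiet on the third and sixth intervals.

Level $l-1$ is clear at time $0$. We have $t_0=O(\varepsilon)\theta_{l-1}$, and (7) is bounded above by a constant. So at time $t_0$,

$$y_{l-1,i}=O(\varepsilon)\quad(i=1,4),\qquad y_{l-1,i}\le20+O(\varepsilon)\quad(i=2,3,5). \tag{8}$$

Omitting the last term of (7) gives upper bounds on the velocities. They show that all $y_{l-1,i}$ stay below $72+O(\varepsilon)$ on $[t_0,t_2]$. Property 5 therefore applies on $[t_0,t_2[$, where (7) becomes $-r_i-\sigma_ic_iF_l+O(\eta)$ for $i\ge1$.

*On $[t_0,t_1[$.* For $i=2,3,5$ this rate is at most $-13/5+O(\eta)$, so $y_{l-1,i}$ reaches zero and stays there. For $i=1,4$, $y_{l-1,i}$ rises to $10(c_i-r_i)+O(\varepsilon)<80$.

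*On $[t_1,t_2[$.* For $i=2,3,5$, $y_{l-1,i}$ rises to $5(c_i-r_i)+O(\varepsilon)<20$. For $i=1,4$ it loses $5(c_i+r_i)+O(\varepsilon)$, and remains positive by (6).

In particular, the upper bounds of $Y_1$ stop none of these increases. By (6),

$$y_{l-1,i}(t_2)=r_i\tau_i+O(\varepsilon),$$

and this also holds for $i=0$ because $y_{l-1,0}\le\eta$. By property 5(ii), level $l-2$ is clear at time $t_2$. So level $l-1$ is $C\varepsilon$-loaded at $t_2$, for a suitable absolute constant $C$. The induction hypothesis gives $2^{l-2}$ subintervals in $[t_2,t_2+12\theta_{l-1}]\subset[t_2,t_3[$.

By property 4(ii), applied with $l-1$ on $[t_2,t_3[$, level $l-1$ is zero at time $t_3$. Thus (8) holds again. The same computation on $[t_3,t_5]$ shows that level $l-1$ is $C\varepsilon$-loaded at $t_5$. We obtain $2^{l-2}$ further subintervals in $[t_5,12\theta_l]$. □

### 3.3. The Lower Bounds

At $x^0$, level $m$ is $\varepsilon_m$-loaded and there is no higher level. By property 6, both in $Y_1$ and in $Y_2$, the variable $y_{1,5}$ falls $2^{m-1}$ times from at least 8 to 0 during $[0,12\theta_m]$.

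THEOREM 3: *For $m\ge1$ and $n=5m+1$, there is a continuous knapsack problem*

$$\text{maximize } d^Tx\quad\text{subject to}\quad a^Tx=b,\quad 0\le x\le u,$$

*with $a>0$, and a starting point from which the ascent path has at least $2^m-1$ segments. All the data are rational numbers of $O(n^2)$ bits.*

*Proof:* Take $Y_1$. Each fall of $y_{1,5}$ requires a segment on which $y'_{1,5}<0$. Between two falls there is a segment on which $y'_{1,5}>0$. This gives $2^m-1$ segments. Replacing $x_j$ by $u_j-x_j$ whenever $a_j<0$ is an isometry which makes $a$ positive. The size of the data follows from $R_m=K^{4m^2}$. □

THEOREM 4: *For $m\ge1$ and $n=6m+2$, there are a simplex $X=\{x\in R^n_+\mid\tilde a^Tx=\tilde b\}$ with $\tilde a>0$, data $a$, $b$, $d$, $L>0$ and a starting point, all given by rational numbers of $O(n^2)$ bits, such that:*

(i) *the ascent path of $d^Tx$ on $X\cap\{x\mid a^Tx=b\}$ has at least $2^m-1$ segments;*

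(ii) *the same curve is the ascent path on $X$ of the two-piece function $f(x)=d^Tx-L\,|a^Tx-b|$.*

*Proof:* (i) Let $\Gamma=\lceil24\theta_m\|d\|\rceil$. Add to $Y_2$ a variable $x_\circ\ge0$ with $a_\circ=d_\circ=0$, and replace the inequality by $g^Tx+\Gamma x_\circ=1$. Each $z\in Y_2$ has a unique feasible extension, and $0\le z_\circ\le1/\Gamma$.

Let $(\hat x,\hat x_\circ)$ be the ascent path from the extension of $x^0$. For $z\in Y_2$, inequality (1) gives

$$d^T(z-\hat x)\le\hat x'^{\,T}(z-\hat x)+\hat x_\circ'\,(z_\circ-\hat x_\circ)\le\hat x'^{\,T}(z-\hat x)+\|d\|/\Gamma .$$

By property 2, $\hat x$ stays within distance 1 of the ascent path in $Y_2$ until time $12\theta_m$. Hence $y_{1,5}$ falls $2^{m-1}$ times from at least 7 to at most 1. As in theorem 3, there are at least $2^m-1$ segments.

From now on all vectors include the new component, with $g_\circ=\Gamma$. Put

$$\lambda=\frac{\eta}{2R_m\theta_m},\qquad \tilde a=g+\lambda a,\qquad \tilde b=1+\lambda b .$$

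Then $\tilde a>0$, and the extended feasible set is $X\cap\{x\mid a^Tx=b\}$.

(ii) Let $x$ be a point of this path and $v$ its velocity. There are real multipliers $\alpha$ and $\beta$ such that $d-v-\alpha a-\beta g$ is nonpositive and vanishes on the positive variables.

The component $*$ gives $|\alpha|\le\|d\|$. Since $g^Tx=1$, some variable $x_j$ other than $x_*$ is positive. It has $g_j\ge\lambda$ and $|a_j|\le4$, so its component gives $\lambda|\beta|\le6\|d\|$.

For $z\in X$ we have $g^T(z-x)=-\lambda a^T(z-x)$. With $L=\lceil7\|d\|\rceil$ we obtain

$$(d-v)^T(z-x)\le(\alpha-\lambda\beta)\,a^T(z-x)\le L\,|a^Tz-b| .$$

This is (1) for $f$ on $X$. □

*Remark:* The projected subgradient method with small steps inherits these oscillations. In any example of theorems 3 and 4, let $Y$ be the feasible set and let $\Lambda$ bound the norms of the supergradients of the objective $f$. Let $x^{k+1}=P_Y(x^k+h_k\xi^k)$, where $\xi^k$ is a supergradient at $x^k$, $\sum h_k=\infty$ and $0<h_k\le1/(48\theta_m\Lambda^2)$.

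Interpolate the iterates linearly, giving step $k$ the duration $h_k$. The resulting curve $\hat x$ has a velocity $w$ with $\|w\|\le\Lambda$ and $\xi^k-w\in N(x^{k+1})$. So, for $z\in Y$,

$$f(z)-f(\hat x)\le(\xi^k)^T(z-x^{k+1})+2\Lambda^2h_k\le w^T(z-\hat x)+2\Lambda^2h_k .$$

By property 2, $y_{1,5}$ falls $2^{m-1}$ times from at least 6 to at most 2.

If $f$ is linear, successive iterates with the same active bounds move in one fixed direction, the projection of $d$ on the linear space parallel to their face. The set of active bounds therefore changes at least $2^{m-1}-1$ times. On $X$ with a linear objective, theorem 1 allows only $O(n^2)$ changes, whatever the step sizes.

## 4. CONCLUSIONS

For a linear objective on the set studied in [7], steepest ascent needs $\Theta(n^2)$ projections in the worst case. This polynomial bound is lost with upper bounds, with a second equation, or with a second affine piece. A linear-time projection therefore does not make steepest ascent polynomial, even for a concave function with two pieces on a simplex.

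The lower bounds concern the method and not the optimization problems, which are easy linear programs. Long projected steps may bypass the path. Our examples also use coefficients of very different sizes, and we do not know whether theorems 3 and 4 have exponential analogues with $a=(1,\dots,1)^T$ and $\tilde a=(1,\dots,1)^T$ respectively.
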